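# Closed-Form Matrix Step-Sizes Give ADMM an $O(n\log^2(n/\varepsilon))$ Iteration Bound on Convex Quadratic and Semidefinite Programs with a Bounded Primal-Dual Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the alternating direction method of multipliers (ADMM) on quadratic programs (QPs) usually involve angles, eigenvalues or error-bound constants that can be arbitrarily unfavorable. We show that step-size selection can remove this dependence. Each inequality receives the step-size $(\lambda_i+s_i)/(w_i+x_i)$, where $w_i,\lambda_i$ are its current slack and multiplier and $x_i,s_i$ are shifts updated in closed form. Consider a convex QP with $n$ inequalities, and suppose a bound $\zeta/2$ on the slacks and multipliers of one solution is known. After an $O(\varepsilon)$ shift of the data, a weighted average of the ADMM iterates is $O(\varepsilon)$-optimal within $O(n\log^2(n\zeta^2/\varepsilon))$ iterations. The hidden constant is absolute, and no rank, curvature or nondegeneracy condition is used. The result extends to closed convex objectives and to semidefinite constraints of total order $n$, provided that a similarly bounded primal-dual solution exists. For general convex objectives, no deterministic per-constraint rule based on past iterates improves the factor $n$ by more than logarithms. For linear model predictive control (MPC) we obtain one iteration bound for all feasible initial states in a bounded set.

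## I. Introduction

ADMM [2], [3] solves a QP by alternating an equality constrained minimization with a projection on simple bounds. Both operations suit MPC, where the first is a Riccati recursion and the second is a clipping. The number of iterations, however, depends strongly on the step-size, and a controller needs to know this number in advance.

Ghadimi et al. [4] derived an optimal step-size for strictly convex QPs whose inequality matrix has full row rank, a condition that MPC problems typically violate. Raghunathan and Di Cairano [1] set out to remove it and proposed the geometric mean of the extreme eigenvalues of the reduced Hessian. In [5] they noted that the argument of [1] does not bound the convergence factor away from one. They supplied such a bound under linear independence of the active constraints, in terms of a Friedrichs angle and the slack of the inactive constraints. Condition numbers also govern the metric selection of [6] and the error-bound analysis of [7]. For linear programs, the first-order method of [8] makes the dependence on the data vectors logarithmic, but its bound remains polynomial in a condition measure of the constraint matrix.

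A second line of work changes the step-size during the run. Convergence under restricted variation is classical [9], [10], and adaptation is standard in solvers [11]. Recent methods adapt one step-size per constraint [12]–[14] or learn a scaling online [15], and fast local convergence has been established in [13]. We know of no published step-size rule with a global iteration bound that is polynomial in the number of constraints and only logarithmic in the accuracy and the size of a solution.

In this paper we give such a rule. Provided that a bounded primal-dual solution exists, the number of iterations is linear in the number of inequalities up to two logarithmic factors (Theorems 1 and 2). It does not otherwise depend on the number of variables, the Hessian or the constraint matrices. The iteration has no barrier term and is never restarted. The same proof covers semidefinite constraints, for which the bound involves the order of the matrices rather than their number of entries. Theorem 3 gives a nearly matching lower bound for deterministic rules, using a polyhedral objective.

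These are statements about ADMM. Interior point methods need only $O(\sqrt n\log(1/\varepsilon))$ iterations [16], and our rule, like theirs, requires a new factorization at each iteration. Our main guarantee concerns a weighted average of the iterates. When the reduced Hessian is positive definite, an identified iterate satisfies a similar guarantee.

Several ingredients are borrowed. For matrix blocks our step-size is the Nesterov–Todd scaling [16] of a shifted pair. Reading a proximal step as a cut is the idea of projective splitting [17]. The shifts follow mirror descent [18], and the averaging weights form an accuracy certificate in the sense of [19]. Progress is measured by a determinant, as in rescaling algorithms [20], and serious and null steps come from bundle methods [21]. The new elements are that one ADMM iteration can be made to cut off any prescribed positive pair, whatever the state of ADMM, and that runs of shallow cuts are short.

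Section II states the problem and Section III the algorithm. Section IV proves the upper bounds and Section V the lower bound. Section VI treats MPC, and Section VII concludes.

*Notation:* $\mathbb S$ is the space of symmetric block diagonal $n\times n$ matrices with prescribed block sizes, with $\langle X,Y\rangle=\operatorname{tr}XY$ and Frobenius norm $\|\cdot\|$. Its positive semidefinite cone is $\mathcal K$. We write $X=X_+-X_-$ for the decomposition into positive and negative parts, $|X|=X_++X_-$, and $\|X\|_1=\operatorname{tr}|X|$. If all blocks have size one, then $\mathbb S=\mathbb R^n$, $\mathcal K=\mathbb R^n_+$, and all operations are componentwise. A pair $z=(x,s)$ is identified with $\operatorname{diag}(x,s)$. The convex conjugate of $f$ is $f^*$. All constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

Consider

$$\min_\xi\ J(\xi)=\tfrac12\xi^TQ\xi+q^T\xi\quad\text{s.t.}\quad A\xi=b,\quad g-G\xi\in\mathcal K, \tag{1}$$

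where $Q\succeq0$ and $G$ is a linear map into $\mathbb S$. Blocks of size one give a QP with $n$ inequalities, a two-sided bound counting twice. Larger blocks give semidefinite constraints. With $f(y)=\inf\{J(\xi):A\xi=b,\ g-G\xi=y\}$, the problem reads

$$\min_{y,w}\ f(y)\quad\text{s.t.}\quad y=w,\quad w\in\mathcal K. \tag{2}$$

We analyze (2) for an arbitrary closed proper convex $f$. If (1) has a KKT point, its $f$ is of this kind, being quadratic on an affine set, and the infimum defining $f$ is attained wherever it is finite. Let $\Delta(x,s)=f(x)+f^*(s)$, which is the duality gap for $x,s\in\mathcal K$.

**Assumption 1.** There are $x^\star,s^\star\in\mathcal K$ with $s^\star\in\partial f(x^\star)$ and $\langle x^\star,s^\star\rangle=0$. A number $\zeta>0$ with $x^\star,s^\star\preceq(\zeta/2)I$ is known.

**Assumption 2.** There are $\sigma>0$ and a pair $z^\circ$ with $\sigma I\preceq z^\circ\preceq\zeta I$ and $\Delta(z^\circ)<\infty$.

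Every solvable QP with linear inequalities satisfies Assumption 1 for some $\zeta$. For rational data, Cramer's rule gives a $\zeta$ whose logarithm is polynomial in the encoding length. For semidefinite programs, neither statement holds in general. Assumption 2 is strict feasibility, and Theorem 2 dispenses with it. We write $f^\star=f(x^\star)$.

Given pairs $u^k\in\partial f(y^k)$, define the affine functions

$$\ell_k(x,s)=\langle y^k,u^k\rangle-\langle y^k,s\rangle-\langle u^k,x\rangle .$$

For weights $\gamma_k\ge0$, not all zero, let $\bar y,\bar u,\bar\ell,\bar f,\bar\rho$ be the weighted averages of $y^k,u^k,\ell_k,f(y^k),\langle y^k,u^k\rangle$. Our error measure is the computable quantity

$$\mathcal E=\max_{0\preceq z\preceq\zeta I}\bar\ell(z)=\bar\rho+\zeta\operatorname{tr}\bar y_-+\zeta\operatorname{tr}\bar u_- . \tag{3}$$

**Lemma 1.** (i) $\ell_k(z)\ge-\Delta(z)$ for every $z$. (ii) For $0\preceq x\preceq\zeta I$,

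$$\bar f-f(x)+\zeta\operatorname{tr}\bar y_-\le\mathcal E .$$

*Proof:* We have $\langle y^k,u^k\rangle=f(y^k)+f^*(u^k)$. Applying the Fenchel–Young inequality to $\langle y^k,s\rangle$ and $\langle u^k,x\rangle$ gives (i).

The subgradient inequality gives $\ell_k(x,s)\ge f(y^k)-f(x)-\langle y^k,s\rangle$. To obtain (ii), average this and let $s$ be $\zeta$ times the projector on the negative eigenspace of $\bar y$. ∎

## III. ADMM Algorithm

A step-size is a map $H(X)=\Omega X\Omega$ with $\Omega\in\mathbb S$, $\Omega\succ0$. Write $\|X\|_H^2=\langle X,HX\rangle$. ADMM for (2) is

$$
\begin{aligned}
y^k&=\arg\min_y\ f(y)-\langle\lambda^k,y\rangle+\tfrac12\|y-w^k\|_{H_k}^2,\\
w^{k+1}&=H_k^{-1/2}\big(H_k^{1/2}y^k-H_k^{-1/2}\lambda^k\big)_+,\\
\lambda^{k+1}&=\lambda^k+H_k(w^{k+1}-y^k).
\end{aligned}\tag{4}
$$

The first line yields the subgradient

$$u^k=\lambda^k-H_k(y^k-w^k)\in\partial f(y^k).$$

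For a QP, $H_k$ multiplies component $i$ by a number $\beta_i^k>0$, and the second line is the clipping $w_i^{k+1}=\max(0,y_i^k-\lambda_i^k/\beta_i^k)$.

Fix a tolerance $0<\varepsilon\le\zeta^2/4$ and let $\theta=1/300$. Start from any $0\preceq w^0,\lambda^0\preceq\zeta I$ with $\langle w^0,\lambda^0\rangle=0$, for instance from zero. The rule maintains shifts $z^k=(x^k,s^k)\succ0$, with $x^0=s^0=\zeta I$. Iteration $k$ has three parts.

**1) Step-size.** Choose $H_k$ such that

$$H_k(w^k+x^k)=\lambda^k+s^k, \tag{5}$$

and perform (4). For a QP this means

$$\beta_i^k=\frac{\lambda_i^k+s_i^k}{w_i^k+x_i^k}.$$

In general $\Omega_k=p^{-1/2}\big(p^{1/2}(\lambda^k+s^k)p^{1/2}\big)^{1/2}p^{-1/2}$ with $p=w^k+x^k$.

**2) Test.** Compute

$$\delta_k=\varepsilon-\ell_k(z^k),\qquad \nu_k=\|(s^k)^{1/2}y^k(s^k)^{1/2}\|_1+\|(x^k)^{1/2}u^k(x^k)^{1/2}\|_1 .$$

If $\nu_k=0$, then $y^k=u^k=0$. In that case put all the weight on this iterate, so that $\mathcal E=0$, and stop. Otherwise let $t_k=\delta_k/\nu_k$.

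**3) Shifts.** If $t_k<\theta$, the iteration is *null*: set $\gamma_k=0$ and $z^{k+1}=z^k$. Otherwise it is *serious*: set $\gamma_k=\min(t_k,1)/(2\nu_k)$ and

$$x^{k+1}=\min\big\{\zeta,((x^k)^{-1}+\gamma_ku^k)^{-1}\big\},\qquad s^{k+1}=\min\big\{\zeta,((s^k)^{-1}+\gamma_ky^k)^{-1}\big\}, \tag{6}$$

where the minimum acts on eigenvalues. After a serious iteration, stop if $\mathcal E\le4\varepsilon$.

Because $\gamma_k\nu_k\le1/2$, the inverses in (6) exist and

$$0\prec z^{k+1}\preceq 2z^k,\qquad z^{k+1}\preceq\zeta I. \tag{7}$$

A null iteration leaves the shifts unchanged but still advances $(w,\lambda)$. For a QP, the rule and the stopping test add $O(n)$ operations per iteration and use only the iterates.

### A. Comparison with the ADMM Algorithm in [1]

For a QP, iteration (4) is that of [1], with only the slack variables copied and with one step-size per slack. Unlike the ADMM-based interior point method of [22], it keeps the exact projection.

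A constant scalar step-size computed from the matrices alone cannot give a bound logarithmic in the accuracy. Minimize $\xi^2-2\xi$ subject to $\xi\le-a$ and $\xi\le a$, where $0<a<1$. Start from zero and use a constant $\beta$. Induction on (4) shows that, as long as $a(1+k\beta)\le1$,

$$w^k=0,\qquad\lambda^k_{1,2}=1-(1+\beta)^{-k}\pm k\beta a,\qquad\xi^k=(1+\beta)^{-k-1}>0 .$$

The solution is $-a$. So roughly $1/(\beta a)$ iterations pass before the error drops below $a$, although the matrices are fixed and the solution and multipliers stay bounded as $a\to0$.

## IV. Convergence of Algorithm

The proof has four steps:

- rule (5) forces $\ell_k(z^k)\le0$, so each iteration yields a cut at the current shifts;
- serious iterations decrease a potential of range $O(n\log(1/\varepsilon))$;
- along null iterations, one quantity decays geometrically and then another grows geometrically, which limits their number;
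- any growth of the ADMM state is charged to the decrease of the potential.

Fix $k$ and drop it from the notation, using a prime for $k+1$. A hat denotes application of $H_k^{1/2}$ to a primal quantity $y,w,w',x$, and of $H_k^{-1/2}$ to a dual quantity $u,\lambda,\lambda',s$. These maps preserve $\mathcal K$, and they preserve the spectrum of a product of a primal and a dual matrix. Put

$$v=\hat w-\hat\lambda,\qquad v'=\hat y-\hat\lambda .$$

Then (4) and (5) say

$$\hat w'=v'_+,\quad\hat\lambda'=v'_-,\quad\hat y=\hat\lambda+v',\quad\hat u=\hat w-v',\quad\hat s-\hat x=v. \tag{8}$$

In particular, $w^k,\lambda^k\in\mathcal K$ and $\langle w^k,\lambda^k\rangle=0$ for all $k$. Define $M=n\zeta^2$ and the nonnegative numbers

$$R_k=\langle w^k,s^k\rangle+\langle\lambda^k,x^k\rangle,\qquad B_k=\langle w^k,H_kx^k\rangle+\langle\lambda^k,H_k^{-1}s^k\rangle .$$

Since $w^0$ and $\lambda^0$ have orthogonal ranges, $R_0\le M$.

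**Lemma 2.** At every iteration:

(i) $\delta_k=\varepsilon+B_k+\|v'\|^2$;

(ii) $R_k=B_k+\|v\|^2$ and $B_k\le\langle x,s\rangle\le M$;

(iii) $\nu_k\le B_k+\langle|v'|,\hat x+\hat s\rangle$;

(iv) $R_{k+1}\le3t_k(R_k+4M)$, provided $\nu_k>0$.

*Proof:* By (8) and $\langle\hat w,\hat\lambda\rangle=0$,

$$\langle\hat y,\hat s\rangle+\langle\hat u,\hat x\rangle=B_k+\langle v',v\rangle,\qquad\langle\hat y,\hat u\rangle=\langle v',v\rangle-\|v'\|^2 .$$

Subtracting gives (i).

Next, $R_k=\langle\hat w,\hat x+v\rangle+\langle\hat\lambda,\hat s-v\rangle=B_k+\|v\|^2$. Substituting $\hat s=\hat x+\hat w-\hat\lambda$ shows that $\langle x,s\rangle=B_k+\|\hat x-\hat\lambda\|^2$. With (7), this proves (ii).

For $S,Y_1,Y_2\in\mathcal K$, the triangle inequality gives $\|S^{1/2}(Y_1-Y_2)S^{1/2}\|_1\le\langle S,Y_1+Y_2\rangle$. The number $\nu_k$ is unchanged by the scaling. Applying the inequality to $\hat y=(\hat\lambda+v'_+)-v'_-$ and $\hat u=(\hat w+v'_-)-v'_+$ gives (iii).

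Let $W=R_k+4M$. By (ii), $\|\hat x+\hat s\|^2=\|v\|^2+4\langle x,s\rangle\le W$, so $\langle|v'|,\hat x+\hat s\rangle\le\sqrt{\delta_kW}$. Also $B_k\le\sqrt{\delta_kM}\le\frac12\sqrt{\delta_kW}$. Hence $\nu_k\le\frac32\sqrt{\delta_kW}$. By (7),

$$R_{k+1}\le2\big(\langle v'_+,\hat s\rangle+\langle v'_-,\hat x\rangle\big)\le2\sqrt{\delta_kW}\le3\delta_kW/\nu_k,$$

which is (iv). ∎

The next lemma measures the progress of the serious iterations.

**Lemma 3.** Let $0<\eta<\zeta$ and $T=(8n/\theta)\log(\zeta/\eta)$. Once the sum of $t_k$ over the serious iterations is at least $T$,

$$\bar\ell(\tilde z)\le\varepsilon\qquad\text{for all }\eta I\preceq\tilde z\preceq\zeta I .$$

*Proof:* Let $\Phi(z)=\langle\tilde z,z^{-1}\rangle+\log\det z$ for $z\succ0$. This function is minimized at $\tilde z$, and

$$\Phi(z^0)-\Phi(\tilde z)\le2n\log(\zeta/\eta).$$

Clipping the eigenvalues of $z$ at $\zeta$ does not increase $\Phi$. Indeed, in an eigenbasis of $z$ we have $\Phi=\sum_i(\tilde z_{ii}/z_i+\log z_i)$ with $\tilde z_{ii}\le\zeta$, and each term is nondecreasing for $z_i\ge\zeta$.

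At a serious iteration let $c=(u^k,y^k)$ and $h=\gamma_k(z^k)^{1/2}c\,(z^k)^{1/2}$. Then $\|h\|_1=\gamma_k\nu_k\le1/2$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$
\begin{aligned}
\Phi(z^{k+1})-\Phi(z^k)&\le\gamma_k\langle c,\tilde z\rangle-\log\det(I+h)\\
&\le\gamma_k\langle c,\tilde z-z^k\rangle+\gamma_k^2\nu_k^2\\
&=\gamma_k\big(\varepsilon-\ell_k(\tilde z)\big)-\big(\gamma_k\delta_k-\gamma_k^2\nu_k^2\big).
\end{aligned}
$$

The last bracket is at least $t_k\min(t_k,1)/4\ge\theta t_k/4$. Summation yields

$$\sum_k\gamma_k\big(\ell_k(\tilde z)-\varepsilon\big)\le2n\log(\zeta/\eta)-\frac\theta4\sum_{k\text{ serious}}t_k\le0.\qquad∎$$

To control the null iterations we compare two consecutive step-sizes.

**Lemma 4.** If iteration $k$ is null, then

$$R_{k+1}\le2B_{k+1}+7\sqrt{R_k\delta_k}+6\delta_k, \tag{9}$$

$$\nu_k\le4B_{k+1}+13\sqrt{R_k\delta_k}+13\delta_k. \tag{10}$$

*Proof:* We first show that for $U\succ0$ and $p,a\in\mathcal K$,

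$$\langle a,(I-U)p(I-U)\rangle\le2\|a\|\,\|UpU-p\|. \tag{11}$$

Work in an eigenbasis of $U$, with eigenvalues $\omega_i$. Split the indices into those with $\omega_i\ge1$ and those with $\omega_i<1$. Let $V=(I-U)p(I-U)$, and let $V_0$ be its block diagonal part for this splitting. Since $V\succeq0$, we have $V\preceq2V_0$. For $i,j$ in the same group, $|(1-\omega_i)(1-\omega_j)|\le|\omega_i\omega_j-1|$. Thus $\|V_0\|\le\|UpU-p\|$, and (11) follows.

Now take $U=\Omega_k^{-1/2}\Omega_{k+1}\Omega_k^{-1/2}$ and $p=\hat w'+\hat x$. The shifts have not changed, so (5) at iteration $k+1$ reads $UpU=\hat\lambda'+\hat s$. By (8), $UpU-p=v-v'$. Moreover,

$$\hat x\preceq2U\hat xU+2(I-U)\hat x(I-U),\qquad\hat x\preceq p .$$

Since $\langle\hat w',U\hat xU\rangle=\langle w',H_{k+1}x\rangle$, inequality (11) gives

$$\langle\hat w',\hat x\rangle\le2\langle w',H_{k+1}x\rangle+4\|\hat w'\|\,\|v-v'\|.$$

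The same argument with $U^{-1}$ and $\hat\lambda'+\hat s$ gives

$$\langle\hat\lambda',\hat s\rangle\le2\langle\lambda',H_{k+1}^{-1}s\rangle+4\|\hat\lambda'\|\,\|v-v'\|.$$

Let $C=\langle\hat w',\hat x\rangle+\langle\hat\lambda',\hat s\rangle$. We have $\|\hat w'\|+\|\hat\lambda'\|\le\sqrt2\|v'\|$, and Lemma 2 gives $\|v'\|^2\le\delta_k$ and $\|v\|^2\le R_k$. Therefore

$$C\le2B_{k+1}+6\sqrt{R_k\delta_k}+6\delta_k .$$

Finally, (8) gives $R_{k+1}=C+\langle v',v\rangle$ and $\langle|v'|,\hat x+\hat s\rangle=2C+\langle v',v\rangle$. The first identity proves (9). The second, with Lemma 2(iii) and $B_k\le\delta_k$, proves (10). ∎

Let $P_k=\log_2\max(1,R_k/M)$, so that $P_0=0$.

**Lemma 5.** A serious iteration satisfies $P_{k+1}\le P_k+15t_k$. If iterations $a,\dots,b-1$ are all null, then

$$b-a\le P_a-P_b+1+2\log_2(M/\varepsilon).$$

*Proof:* Lemma 2(iv) gives $R_{k+1}\le15t_k\max(R_k,M)$, which implies the first claim. At a null iteration it gives $R_{k+1}\le\frac12\max(R_k,M)$. So the iterations of the run with $R_k>M$ come first, and there are at most $P_a-P_b+1$ of them.

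Consider the remaining iterations of the run, for which $R_k\le M$. Call an iteration *steep* if $R_k\ge400\delta_k$, and *flat* otherwise.

Suppose that $k$ is null and flat. By (10), $300\delta_k<\nu_k\le4B_{k+1}+273\delta_k$. Hence

$$\delta_{k+1}\ge B_{k+1}\ge6\delta_k. \tag{12}$$

By (9), $R_{k+1}\le2\delta_{k+1}+146\delta_k<400\delta_{k+1}$, so $k+1$ is flat as well. Thus the steep iterations precede the flat ones. Since $\delta_k\ge\varepsilon$ and $B_{k+1}\le M$, inequality (12) allows at most $\log_6(M/\varepsilon)$ flat iterations in the run.

Suppose that $k$ is null and that both $k$ and $k+1$ are steep. Then (9) gives

$$R_{k+1}\le\tfrac1{200}R_{k+1}+\big(\tfrac7{20}+\tfrac6{400}\big)R_k,$$

so $R_{k+1}\le R_k/2$. The steep iterations under consideration have $400\varepsilon\le R_k\le M$. Hence there are at most $\log_2(M/\varepsilon)$ of them. ∎

We can now bound the total number of iterations.

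**Theorem 1.** Suppose that Assumptions 1 and 2 hold. The algorithm stops, with $\mathcal E\le4\varepsilon$, within

$$O\left(n\,\log\frac{\zeta(\Delta(z^\circ)+2\varepsilon)}{\sigma\varepsilon}\,\log\frac{n\zeta^2}{\varepsilon}\right)$$

iterations. At termination, $|f(\bar y)-f^\star|\le4\varepsilon$ and $\operatorname{tr}\bar y_-\le8\varepsilon/\zeta$.

*Proof:* Let $\tau=\varepsilon/(\Delta(z^\circ)+2\varepsilon)\le1/2$ and $\eta=\tau\sigma$, and let $T$ be as in Lemma 3.

As long as the sum of $t_k$ over the serious iterations is below $T$, there have been at most $T/\theta$ serious iterations. Together they have raised $P_k$ by at most $15T$. Apply Lemma 5 to the at most $T/\theta+1$ runs of null iterations. Unless the algorithm has stopped earlier, the sum reaches $T$ within

$$(T/\theta+1)\big(2+2\log_2(M/\varepsilon)\big)+15T$$

iterations. This is the stated order.

At that moment, take any $0\preceq z\preceq\zeta I$ and apply Lemma 3 to $\tilde z=(1-\tau)z+\tau z^\circ$. By Lemma 1(i),

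$$(1-\tau)\bar\ell(z)\le\varepsilon-\tau\bar\ell(z^\circ)\le\varepsilon+\tau\Delta(z^\circ)\le2\varepsilon .$$

Hence $\mathcal E\le4\varepsilon$, and the algorithm stops.

Lemma 1(ii) and convexity give $f(\bar y)-f^\star+\zeta\operatorname{tr}\bar y_-\le4\varepsilon$. By Assumption 1, every $y$ satisfies

$$f(y)-f^\star\ge\langle s^\star,y\rangle\ge-(\zeta/2)\operatorname{tr}y_- . \tag{13}$$

The two estimates follow. ∎

Strict feasibility enters only through a logarithm, so it can be created by a small shift of the data. Let

$$\sigma=\frac{\varepsilon}{n\zeta},\qquad f_\sigma(y)=f(y-\sigma I)+\sigma\operatorname{tr}y. \tag{14}$$

For (1), this relaxes each inequality by $\sigma$ and charges $\sigma$ per unit of slack.

**Theorem 2.** Suppose that Assumption 1 holds. Applied to $f_\sigma$, the algorithm stops within

$$O\big(n\log^2(n\zeta^2/\varepsilon)\big)$$

iterations. The point $\tilde y=\bar y-\sigma I$ satisfies

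$$|f(\tilde y)-f^\star|\le12\varepsilon,\qquad\operatorname{tr}\tilde y_-\le24\varepsilon/\zeta .$$

For problem (1), let $\xi^k$ be a minimizer underlying $y^k$ and let $\bar\xi$ be the weighted average. Then $A\bar\xi=b$, $g-G\bar\xi=\tilde y$ and $|J(\bar\xi)-f^\star|\le12\varepsilon$.

*Proof:* Let $z^\circ=(x^\circ,s^\circ)=(x^\star+\sigma I,s^\star+\sigma I)$. Since $\sigma\le\zeta/4$, we have $\sigma I\preceq z^\circ\preceq\zeta I$. Also $s^\circ\in\partial f_\sigma(x^\circ)$, so the gap of $z^\circ$ for $f_\sigma$ equals

$$\langle x^\circ,s^\circ\rangle=\sigma\operatorname{tr}(x^\star+s^\star)+n\sigma^2\le2\varepsilon. \tag{15}$$

Thus $f_\sigma$ satisfies Assumption 2. The termination part of the proof of Theorem 1 used no other assumption, and it gives the iteration bound.

Let $F$ be the weighted average of $f(y^k-\sigma I)$. Lemma 1(ii) for $f_\sigma$, with $x=x^\circ$, gives

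$$F+\sigma\operatorname{tr}\bar y-f^\star-\sigma\operatorname{tr}x^\circ+\zeta\operatorname{tr}\bar y_-\le4\varepsilon .$$

We have $\operatorname{tr}\bar y\ge-\operatorname{tr}\bar y_-$, $\sigma\operatorname{tr}x^\circ\le\varepsilon$ and $\operatorname{tr}\tilde y_-\le\operatorname{tr}\bar y_-+n\sigma$. Therefore

$$F-f^\star+\tfrac34\zeta\operatorname{tr}\tilde y_-\le6\varepsilon .$$

Since $f(\tilde y)\le F$, inequality (13) yields both estimates. For (1), the two equations hold by linearity, and $f(\tilde y)\le J(\bar\xi)\le F$. ∎

Under the curvature assumption of [1], the bound transfers to distances and to an individual iterate.

**Corollary 1.** Suppose that (1) satisfies Assumption 1 and that $\xi^TQ\xi\ge\mu\|\xi\|^2$ on the null space of $A$, with $\mu>0$. Let $\xi^\star$ be the solution, and let $K$ be the number of iterations performed in Theorem 2. Then

$$\|\bar\xi-\xi^\star\|^2\le6\varepsilon/\mu .$$

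The iterate with the largest weight satisfies $\|\xi^k-\xi^\star\|^2\le6K\varepsilon/\mu$.

*Proof:* Both $Q\xi^k+q+G^T(u^k-\sigma I)$ and $Q\xi^\star+q+G^Ts^\star$ are orthogonal to the null space of $A$. Take the inner product of their difference with $\xi^k-\xi^\star$. This gives

$$(\xi^k-\xi^\star)^TQ(\xi^k-\xi^\star)=\langle y^k-x^\circ,u^k-s^\circ\rangle=\ell_k(z^\circ)+\langle x^\circ,s^\circ\rangle .$$

By (3) and (15), the weighted average of the right side is at most $6\varepsilon$. The first claim follows from convexity. The second holds because the largest normalized weight is at least $1/K$. ∎

## V. Optimality of the Step-Size Selection

We now show that the factor $n$ is necessary in the class covered by Theorem 1. Let $\mathcal K=\mathbb R^n_+$. An *iterate-based rule* is a deterministic procedure that selects $\beta^k_1,\dots,\beta^k_n>0$ from the earlier iterates of (4). It may know $n$, the tolerance and the numerical bounds in Assumptions 1 and 2. Its computing time is unrestricted, but it has no other access to $f$. The rule of Section III is of this kind.

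**Theorem 3.** Let $n\ge2$ and $w^0=\lambda^0=0$. For every iterate-based rule there is a polyhedral $f$ with the following properties.

(i) Assumptions 1 and 2 hold with $\zeta=8n^{3/2}$, $\sigma=1/(2\sqrt n)$ and $\Delta(z^\circ)\le4n^{3/2}$.

(ii) Every linear combination $y$ of the first $n-1$ iterates satisfies

$$f(y)-f^\star+2\sqrt n\operatorname{tr}y_-\ge\tfrac12 .$$

*Proof:* We use a resisting oracle [18]. Let $\kappa=2\sqrt n$ and $h=\kappa^{-2}=1/(4n)$. Each index $j$ receives one of two types, which link $y_j$ to auxiliary variables $d_j,e_j\in[0,1]$:

$$\text{type P:}\quad d_j=e_j,\ \ y_j=\kappa d_j;\qquad\qquad\text{type D:}\quad y_j=(d_j-e_j)/\kappa .$$

With $d_0=1$, let $f(y)$ be the minimum of

$$\sum_{j=1}^n\big[(d_{j-1}-h-e_j)_++hd_j\big]$$

subject to these relations. Index $n$ has type P.

Property (i) holds for every assignment of types. Take all $d_j=1$, with $e_j=0$ for type D. This gives a point $x^\circ$ with entries in $\{\kappa,1/\kappa\}$ and $f(x^\circ)\le2n$. The domain of $f$ lies in $[-\kappa,\kappa]^n$ and $f\ge0$, so $s^\circ=(1,\dots,1)$ has $f^*(s^\circ)\le n\kappa$. A KKT pair exists by linear programming duality. It satisfies $x_i^\star\le\kappa$ and $\langle s^\star,x^\circ\rangle\le f(x^\circ)-f^\star\le2n$, whence $s_i^\star\le2n\kappa=\zeta/2$.

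For $j=1,\dots,n-1$, we fix the type of $j$ when the rule announces $\beta=\beta^{j-1}$. We choose P if $\beta_j\ge1$ and D otherwise. We claim that $y^{j-1},w^j,\lambda^j$ vanish beyond index $j$ and do not depend on the later types.

By induction, $w^{j-1}$ and $\lambda^{j-1}$ vanish at all indices $i\ge j$. The first subproblem in (4) minimizes $\sum_iT_i$, where

$$T_i=(d_{i-1}-h-e_i)_++hd_i-\lambda_iy_i+\tfrac12\beta_i(y_i-w_i)^2 .$$

Consider a minimizer of the truncated sum $T_1+\dots+T_j$.

- For type P, the left derivative with respect to $d_j=e_j$ is at least $-1+h+\kappa^2d_j$. This is positive when $d_j>h$.
- For type D, the derivative with respect to $d_j$ is at least $h-\beta_j/\kappa^2>0$.

In both cases $d_j\le h$. Setting $d_i=e_i=0$ for $i>j$ then makes all the remaining terms zero, and these terms are always nonnegative. So the extension minimizes the full sum. The minimizing $y$ is unique, and the claim follows from (4).

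Consequently every linear combination $y$ of $y^0,\dots,y^{n-2}$ has $y_n=0$. If $f(y)$ is finite, then $d_n=0$ and

$$f(y)\ge\sum_j(d_{j-1}-h-e_j)=\tfrac34+\kappa\sum_{j\text{ of type D}}y_j\ge\tfrac34-\kappa\operatorname{tr}y_- .$$

The choice $d_j=e_j=1$ for all $j$ shows that $f^\star\le1/4$. This proves (ii). ∎

On these instances, Theorem 1 and Lemma 1(ii) with $\varepsilon=1/10$ bring the same error below $1/2$ in $O(n\log^2n)$ iterations. In this class, our rule is therefore within a factor $O(\log^2n)$ of the best iterate-based rule. The objective in Theorem 3 is not quadratic, and we make no such claim for QPs alone.

## VI. Model Predictive Control

Consider the MPC problem of [1], with states $\chi_t\in\mathbb R^{n_x}$, inputs $\upsilon_t\in\mathbb R^{n_u}$, a given $\chi_0$ and predicted disturbances $d_t$:

$$
\begin{aligned}
\min\ &\tfrac12\sum_{t=0}^{N-1}\big(\chi_t^TQ_x\chi_t+\upsilon_t^TQ_u\upsilon_t\big)+\tfrac12\chi_N^TQ_N\chi_N\\
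\text{s.t. }&\chi_{t+1}=A_p\chi_t+B_p\upsilon_t+F_pd_t,\qquad(\chi_{t+1},\upsilon_t)\in\mathcal X\times\mathcal U .
\end{aligned}\tag{16}
$$

Here $Q_u\succ0$, $Q_x,Q_N\succeq0$, and $\mathcal X,\mathcal U$ are boxes. This is an instance of (1) with $n\le2N(n_x+n_u)$ inequalities, and its reduced Hessian has smallest eigenvalue $\mu>0$.

The first subproblem in (4) adds the diagonal matrix $G^T\operatorname{diag}(\beta^k)G$ to the Hessian. It is therefore an unconstrained linear-quadratic control problem, solved by one Riccati recursion in $O(N(n_x+n_u)^3)$ operations.

**Corollary 2.** Let $\Theta$ be a bounded set of initial states and disturbance sequences for which (16) is feasible. There is a $\zeta$ for which Assumption 1 holds throughout $\Theta$. Given such a $\zeta$ and $r>0$ with $\mu r^2\le\zeta^2$, apply Theorem 2 with $\varepsilon=\mu r^2/6$. For every parameter in $\Theta$, the algorithm stops within

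$$O\left(n\log^2\frac{6n\zeta^2}{\mu r^2}\right)$$

iterations. It returns a trajectory that satisfies the dynamics and lies within distance $r$ of the optimal one.

*Proof:* The solution of (16) is a piecewise affine function of the parameters with finitely many pieces. Hence the optimal slacks and the cost gradient are bounded on $\Theta$.

By Carathéodory's theorem, the multiplier can be supported on active constraints whose normals are linearly independent modulo the row space of $A$. There are finitely many such sets of constraints. On each of them the multiplier is a fixed linear function of the cost gradient, so it is bounded too. This gives $\zeta$, and the rest follows from Theorem 2 and Corollary 1. ∎

The set $\Theta$ may contain states on the boundary of the feasible region, states at which the active constraints are dependent, and states arbitrarily close to a change of active set. The number $\zeta$ may grow with the horizon, but only its logarithm enters the bound.

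## VII. Conclusion

A closed-form choice of step-sizes gives ADMM an iteration bound that depends only on the number of inequalities, or the order of the semidefinite constraints, and on the logarithms of the accuracy and of a bound on one primal-dual solution. For QPs, this removes the dependence on the constraint geometry that remained in [1] and [5], at the price of one factorization per iteration.

The analysis assumes exact arithmetic, its constants have not been optimized, and we report no numerical experiments. It remains open whether a closed-form rule can remove one of the two logarithms, and whether the factor $n$ is necessary for quadratic objectives.
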